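# L¹ Bandwidth Selection in Kernel Regression under a First Moment Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-driven bandwidths for the Nadaraya–Watson estimate are studied under integrated absolute error. The kernel is radially nonincreasing with a mild decay, and the design density is bounded above and below on a cube in $R^d$. A rule is constructed whose risk is at most a constant times the smallest risk over all bandwidths down to the order $(\log^2 n/n)^{1/d}$. The inequality has no remainder term and needs no further condition than $E|Y|<\infty$. The constant and the required sample size depend only on the dimension, the kernel and the design bounds. For a smooth regression function of one variable, independent errors and a compactly supported kernel, the moment of order $5/3$ is shown to be the exact threshold for the existence of an asymptotically optimal rule.

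## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ with $X\in I=[0,1]^d$. The regression function $r(x)=E(Y\mid X=x)$ is defined as soon as $E|Y|<\infty$. Its kernel estimate, due to Nadaraya (1964) and Watson (1964), is

$$r_n(x;h)=\sum_{i=1}^n Y_iK((x-X_i)/h)\Big/\sum_{i=1}^n K((x-X_i)/h).\tag{1.1}$$

We use the mean of the $Y_i$ where the denominator vanishes. The loss and the risk are

$$IAE(h)=\int_I|r_n(x;h)-r(x)|\,dx,\qquad R(h)=E\{IAE(h)\}.$$

This loss makes sense whenever $r$ does, and a first moment suffices for consistency (Devroye and Wagner, 1980). It is natural to ask whether a first moment also suffices for choosing $h$.

Under smoothness and tail conditions, Jhun (1988) showed that the limit of $n^{2/5}R(cn^{-1/5})$ has a unique minimizer, and suggested estimating it from the data. The minimizer involves second derivatives and the error variance, which need not exist. For densities, Devroye and Lugosi (1996) dispensed with smoothness altogether and came asymptotically within a factor 3 of the best bandwidth. Hengartner and Wegkamp (2001) carried their method over to regression, and Goldenshluger (2009) extended it to other losses in Gaussian models. These regression bounds have an additive remainder, governed by the noise and the size of the candidate family.

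Heavy tails have mostly been handled by changing the estimate. Chichignoud and Lederer (2014) tune local M-estimates for pointwise loss. Ben-Hamou and Guyader (2023) use medians of means when the variance is finite. Closest to our error assumptions, Baraud and Maillard (2025) obtain absolute loss bounds under heteroscedastic errors with a moment of order $p\in[1,2]$, for a substitute for least squares over a given function class. None of these results compares with the actual risk of the best kernel estimate under a first moment alone.

Let $J$ be the largest integer with $n2^{-Jd}\ge\log^2n$, and put $h_n=2^{-J}$. Assume that the design density lies between $1/\Lambda$ and $\Lambda$, and that $K$ satisfies (A.3) below. Our main result, Theorem 1, gives a rule $\hat h$ such that

$$E\{IAE(\hat h)\}\le C\inf_{h\ge h_n}R(h),\qquad n\ge n_0,\tag{1.2}$$

whenever $E|Y|<\infty$. Here $C$ and $n_0$ depend only on $d$, $K$ and $\Lambda$, and the rule does not use $\Lambda$. Both sides refer to the ordinary estimate (1.1) on the full sample. The regression function and the design density may be nowhere continuous. The errors may be skewed, of infinite variance, and arbitrarily dependent on $X$.

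Theorem 2 concerns asymptotic optimality in the model $Y=r(X)+Z$ of Jhun's Remark 2, with $d=1$, smooth nonconstant $r$ and compactly supported $K$. One rule is asymptotically optimal whenever $0<E|Z|^{5/3}<\infty$. Every rule fails for some $Z$ having all moments of order below $5/3$.

Our rule builds on the pairwise tests of Devroye and Lugosi (1996) and on comparisons across noise levels in the manner of Goldenshluger and Lepski (2011). Three further steps lead to (1.2). First, the integrated bias is shown to bound the oscillation of $r$ on each single cube of side about $h$. Second, the sign of a difference of two estimates is replaced by a smooth function of the studentized difference, so that a continuum of bandwidths can be tested with no logarithmic loss. Third, a leave-one-out argument bounds the penalty without any moment beyond the first.

## 2. Some Preliminaries

**Assumptions:**

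(A.1) The law $\mu$ of $X$ has a density $f$ on $I$ with $1/\Lambda\le f\le\Lambda$.

(A.2) $E|Y|<\infty$.

(A.3) $K(u)$ is a nonincreasing function of $|u|$, $0\le K(u)\le C_0(1+|u|)^{-d-2}$, and $K(u)\ge1$ for $|u|\le3\sqrt d$.

The last requirement is a normalization. Multiplying $K$ by a constant does not affect (1.1), and dilating it only relabels the bandwidths. The window, Epanechnikov and normal kernels are thus covered.

These assumptions hold throughout, and $n\ge n_0$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $d,K,\Lambda$. We write $\|g\|=\int_I|g|\,dx$ and $\varepsilon_i=Y_i-r(X_i)$. Symmetrization, the Efron–Stein and bounded difference inequalities, and the entropy bound for VC classes are used as in Boucheron, Lugosi and Massart (2013).

For $0\le k\le J$, let $\mathcal D_k$ be the partition of $I$ into cubes of side $2^{-k}$ and volume $v_k=2^{-kd}$. Two such cubes are $j$ *steps* apart if their centres are at distance $j2^{-k}$ in the maximum norm. Let $a^*$ be the union of the cubes at most one step from $a$. Put

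$$k(h)=\min\{k\ge0:2^{-k}\le h\},\qquad \Delta_0=[1,\infty),\qquad\Delta_k=[2^{-k},2^{1-k}]\quad(k\ge1).$$

If $a\in\mathcal D_k$ and $h\ge2^{-k}$, then $K((x-y)/h)\ge1$ for $x,y\in a^*$. If the cubes of $\mathcal D_k$ containing $x$ and $y$ are $j$ steps apart, then

$$K((x-y)/h)\le C(1+j)^{-d-2}\qquad\text{for }h\in\Delta_l,\ l\ge k.\tag{2.1}$$

Call a set of observations *regular* if every cube of $\mathcal D_J$ contains between $nv_J/(8\Lambda)$ and $2\Lambda nv_J$ of its design points. For a sum over a regular set,

$$c\,nv_{k(h)}\le\sum_iK((x-X_i)/h)\le C\,nv_{k(h)},\qquad x\in I,\ h\ge h_n.\tag{2.2}$$

Call an event $B$ *negligible* if $P(B\mid X_i,Y_i)\le Cn^{-10}$ for every $i$. Split the sample into halves $\mathcal A$ and $\mathcal B$ whose sizes differ by at most one, and let $\Omega$ be the event that both are regular. Since $nv_J\ge\log^2n$, binomial tail bounds show that $\Omega^c$ is negligible.

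For fixed $h\ge h_n$, write $k=k(h)$, $v=v_k$ and

$$\zeta_i(x)=K((x-X_i)/h)\{Y_i-r(x)\},\qquad L=L(h)=\frac1v\int_IE\Big|\sum_{i=1}^n\zeta_i(x)\Big|dx<\infty.$$

For $a\in\mathcal D_k$, let

$$\theta_a=\frac1v\int_ar\,dx,\qquad s_a=E\Big\{\sum_{i:X_i\in a}(Y_i-\theta_a)^2\Big\}^{1/2}.$$

**Proposition 1.** *We have*

$$\sum_as_a\le CL,\qquad\max_a\ n\int_{a^*}|r-\theta_a|\,dx\le CL,\qquad L\le CnR(h).\tag{2.3}$$

*Moreover, $E[\sup_{h'}IAE(h');B]\le CL/n$ for every negligible event $B$.*

**Proof.** Let $b(x)=E\zeta_1(x)$, so that $n|b|\le E|\sum\zeta_i|$. The Marcinkiewicz–Zygmund inequality gives $E\{\sum(\zeta_i-b)^2\}^{1/2}\le CE|\sum(\zeta_i-b)|$. Hence $E(\sum\zeta_i^2)^{1/2}\le CE|\sum\zeta_i|$. By convexity in $\theta_a$,

$$s_a\le v^{-1}\int_aE\Big\{\sum_i\zeta_i(x)^2\Big\}^{1/2}dx,$$

and the first inequality follows.

For the second we integrate over a level set, as is done for elliptic equations with integrable data (cf. Boccardo and Gallouët, 1989). Let $t$ be a median of $r$ on $a^*$ under $\mu$, and let $A=\{x\in I:r(x)>t\}$. The function $K((x-y)/h)\{r(x)-r(y)\}$ is antisymmetric, so its integral over $A\times A$ vanishes. It is nonnegative on $A\times(I\setminus A)$. Therefore

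$$-\int_Ab\,d\mu=\int_A\int_{I\setminus A}K\Big(\frac{x-y}h\Big)\{r(x)-r(y)\}\,d\mu(y)\,d\mu(x)\ge\frac{\mu(a^*)}2\int_{a^*}(r-t)_+\,d\mu.$$

The left side is at most $\Lambda vL/n$. The same argument applies to $-r$, so $\int_{a^*}|r-t|\,dx\le CL/n$. As $v|\theta_a-t|\le\int_a|r-t|\,dx$, the second inequality follows. In particular,

$$|\theta_a-\theta_{a'}|\le CjL/(nv)\qquad\text{if }a,a'\text{ are }j\text{ steps apart}.\tag{2.4}$$

Summing over the cubes gives

$$E|r(X)-EY|\le C2^kL/(nv).\tag{2.5}$$

Jensen's inequality given the design, and then the triangle inequality, give

$$E\Big\{\sum_{X_i\in a}(r(X_i)-\theta_a)^2\Big\}^{1/2}\le s_a,\qquad E\Big\{\sum_{X_i\in a}\varepsilon_i^2\Big\}^{1/2}\le2s_a.\tag{2.6}$$

Thus $E(\sum_{i\le n}\varepsilon_i^2)^{1/2}\le CL$. Together with (2.5), this yields $E|Y-EY|\le CnL$.

Put $\Xi=\sum_i|Y_i-EY|+\|r-EY\|$. Then $E\Xi\le Cn^2L$, and $E[\Xi;B]\le Cn^{-8}L$ for negligible $B$. Since $r_n$ is a weighted average, $IAE(h')\le\Xi$ for all $h'$. This proves the last assertion.

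Finally, $v^{-1}\|\sum\zeta_i\|$ is at most $Cn\,IAE(h)$ on $\Omega$ by (2.2), and is always at most $Cn^2\Xi$. Hence $L\le CnR(h)+Cn^{-6}L$, which gives the third inequality. ■

For a function $\varphi$ on a set $H$ of real numbers, its cubic variation is

$$[\varphi]_H=\sup\Big\{\sum_l|\varphi(h_{l+1})-\varphi(h_l)|^3\Big\}^{1/3},$$

the supremum being over finite increasing sequences in $H$. This is a seminorm bounded by the total variation. It is subadditive over intervals that share an endpoint. The function $\omega(h)=[\varphi]^3_{H\cap(-\infty,h]}$ is nondecreasing, and

$$|\varphi(h)-\varphi(h')|^3\le|\omega(h)-\omega(h')|.\tag{2.7}$$

For fixed points $x_i\in R^d$, we also use the seminorm

$$N(y)=\sup\Big\{\sum_l\Big|\sum_{i:x_i\in A_l}y_i\Big|^3\Big\}^{1/3}.$$

Here the supremum is over finite disjoint families of sets $A_l$, each a difference of two balls that may be open, closed or empty.

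**Proposition 2.** *Let $y_1,\dots,y_m$ be real numbers and let $\sigma_1,\dots,\sigma_m$ be independent random signs.*

*(a) If $H$ is countable, and the functions $\varphi_j:H\to[-1,1]$ have a common zero and satisfy $[\varphi_j]_H\le\ell_j$ with $\ell_j>0$, then*

$$E\sup_{h\in H}\sum_j\sigma_jy_j\varphi_j(h)\le30\Big(\sum_jy_j^2\ell_j\Big)^{1/2}.$$

*(b) $E\,N((\sigma_iy_i)_i)\le C(\sum y_i^2)^{1/2}$.*

**Proof.** We use Dudley's inequality (Boucheron et al., 2013, Corollary 13.2). If a process has sub-Gaussian increments and vanishes at a point within distance $D$ of all others, its expected supremum is at most $12\int_0^{D/2}\{\log\mathcal N(u)\}^{1/2}du$, where $\mathcal N$ is the packing number.

(a) Let $\omega_j$ correspond to $\varphi_j$ as in (2.7). Let $\bar\omega\in[0,1]$ be the average of the $\omega_j/\ell_j^3$ with weights proportional to $y_j^2\ell_j$, and put $D^2=2\sum y_j^2\ell_j$. By Jensen's inequality,

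$$\sum y_j^2\{\varphi_j(h)-\varphi_j(h')\}^2\le2\sum y_j^2|\varphi_j(h)-\varphi_j(h')|\le D^2|\bar\omega(h)-\bar\omega(h')|^{1/3}.$$

So $\mathcal N(Du)\le1+u^{-6}\le u^{-7}$ for $u\le1/2$. Dudley's bound is then at most $6D\{7(1+\log2)\}^{1/2}\le30D/\sqrt2$.

(b) Assume $\sum y_i^2=1$, and let $\nu$ put mass $y_i^2$ at $x_i$. Differences of balls form a VC class, so their packing numbers in $L^2(\nu)$ are at most $(C/u)^C$. Hence

$$E\sup_{\nu(A)\le\delta}\Big|\sum_{x_i\in A}\sigma_iy_i\Big|\le C\{\delta\log(e/\delta)\}^{1/2}.$$

Summing over $\delta=1,1/2,1/4,\dots$ shows that $\sup_{\nu(A)>0}\nu(A)^{-1/3}|\sum_{x_i\in A}\sigma_iy_i|$ has mean at most $C$. This variable dominates $N$, because $\sum\nu(A_l)\le1$. ■

For $\tau\ge0$, let

$$G(u,\tau)=u^2/(|u|+\tau),\qquad G(0,0)=0.$$

This function is even and convex in $u$, nonincreasing in $\tau$, and at most $|u|$. Also $G(2u,\tau)\le4G(u,\tau)$, and

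$$|u|\le2G(u,\tau)\ \text{ if }|u|>\tau,\qquad u^2\le2\tau G(u,\tau)\ \text{ if }|u|\le\tau.\tag{2.8}$$

**Proposition 3.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. and let $T_0>0$. For $T=T_0,2T_0,4T_0,\dots$, let $F_T=\sup_{p\in\mathcal P_T}\sum_jp(\xi_j)$, where the countable classes $\mathcal P_T$ have a common integrable envelope $M$. Then*

$$E\sup_T\,(|F_T-EF_T|-T)_+\le5w,\qquad w=mEG(M(\xi_1),T_0).$$

**Proof.** Replace each $p$ by $p1\{M\le T_0\}$. This changes every $F_T$ by at most $\sum M(\xi_j)1\{M(\xi_j)>T_0\}$, whose mean is at most $2w$ by (2.8). The left side therefore changes by at most $4w$. After truncation, the Efron–Stein inequality and (2.8) give $\operatorname{Var}F_T\le2T_0w$. Since $(|y|-T)_+\le y^2/(4T)$, what remains is at most $\sum_T2T_0w/(4T)=w$. ■

## 3. Results

We first define the rule. Until the proof of Theorem 1, bandwidths range over the rational numbers $h\ge h_n$, and suprema over $x$ are essential suprema. If some cube of $\mathcal D_J$ contains no point of one of the halves, put $\hat h=1$. Otherwise proceed as follows.

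Let $g_h$ be the estimate (1.1) computed from $\mathcal A$. For any observation $i$, let $e_i$ be $Y_i$ minus the mean response of the observations of $\mathcal A$ in the cube of $\mathcal D_J$ containing $X_i$. Define

$$\tau_a=\Big(\sum_{i\in\mathcal A:X_i\in a}e_i^2\Big)^{1/2},\qquad V_k=\sum_{a\in\mathcal D_k}\tau_a,$$

$$U_k=\max_{k\le l\le J}nv_l\sup_x\,[g_\cdot(x)]_{\Delta_l}+n^{-2}\max_{i,i'\in\mathcal A}|Y_i-Y_{i'}|.$$

Thus $V_k$ measures the noise and is nondecreasing in $k$. The quantity $U_k$ measures how far the estimate moves with the bandwidth and is nonincreasing in $k$.

Suppose that the responses in $\mathcal A$ are not all equal, so that $U_J>0$. Let $T$ range over the numbers $2^l$, $l\in\mathbb Z$, and let $T(h)$ be the least $T\ge\max(U_{k(h)},V_{k(h)})$. Put $\mathcal H_T=\{h:T(h)\le T\}$. When this set is nonempty, let $k_T$ be the largest $k\le J$ with $V_k\le T$. Then $\mathcal H_T$ is an interval, and summing a geometric series gives

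$$\sup_x\,[g_\cdot(x)]_{\mathcal H_T}\le M_T:=2T/(nv_{k_T}).\tag{3.1}$$

For $x\in a\in\mathcal D_{k_T}$, put $\tau_T(x)=\tau_a$ and $t_T(x)=2\tau_a/(nv_{k_T})$. The latter plays the role of a local standard error.

Let $\psi(y)=E|\xi-y|$, where $\xi$ is standard normal. This is the function that appears in Jhun's limiting risk. Its derivative $\psi'=2\Phi-1$ is odd, bounded by 1 and Lipschitz with constant 1, and $y\psi'(y)\ge|y|-1$. Reading $\psi'(y/0)$ as the sign of $y$, define for $h,h'\in\mathcal H_T$

$$\varphi^T_{h,h'}(x)=\psi'\Big(\frac{g_h(x)-g_{h'}(x)}{t_T(x)}\Big),$$

$$S_T(h)=\sup_{h'\in\mathcal H_T}\sum_{j\in\mathcal B}\varphi^T_{h,h'}(X_j)\{g_h(X_j)-Y_j\},\qquad W_T=\sum_{j\in\mathcal B}G(e_j,\tau_T(X_j)).$$

The criterion is

$$\Gamma(h)=T(h)+W_{T(h)}+\sup_{T\ge T(h)}\{S_T(h)-200(T+W_T)\}_+.\tag{3.2}$$

If the responses in $\mathcal A$ are all equal, then $g_h$ does not depend on $h$, and we set $T(h)=W_{T(h)}=\Gamma(h)=0$.

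Define $g'_h$ and $\Gamma'$ by exchanging the halves. The rule $\hat h$ is the first bandwidth, in a fixed enumeration, such that

$$\Gamma(\hat h)+\Gamma'(\hat h)\le2\inf_h\{\Gamma(h)+\Gamma'(h)\}.\tag{3.3}$$

It exists because the infimum is positive unless the sum vanishes identically.

In the next three propositions $h$ is fixed and nonrandom, and $k,v,\theta_a,L$ are as in Proposition 1.

**Proposition 4.** $E[T(h)+W_{T(h)};\ \mathcal A\text{ regular}]\le CL$.

**Proof.** Add one fixed observation of $\mathcal B$ to $\mathcal A$, and call the result $\mathcal A^+$. A superscript $+$ or $(i)$ means that a quantity is computed from $\mathcal A^+$ or $\mathcal A^+\setminus\{i\}$ in place of $\mathcal A$. We first find a variable $Q$ with $EQ\le CL$ such that

$$V_k^+\le Q,\qquad T^{(i)}(h)\le Q\quad\text{whenever }\mathcal A^+\setminus\{i\}\text{ is regular}.\tag{3.4}$$

Both $V_k^+$ and $V_k^{(i)}$ are at most $\sum_a\{\sum_{X_j\in a}(Y_j-\theta_a)^2\}^{1/2}$, whose mean is at most $CL$. The second term of $U^{(i)}_k$ is at most $n^{-2}\Xi$, whose mean is also at most $CL$.

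For the first term of $U^{(i)}_k$, put

$$D=\max_{a\in\mathcal D_k}\sum_{X_j\in a}|r(X_j)-\theta_a|,\qquad N^+=N((\varepsilon_j)_{j\in\mathcal A^+})+\max_j|\varepsilon_j|.$$

Each sum in $D$ has mean at most $CL$ by (2.3). By symmetrization and (2.6), its mean absolute deviation is at most $2s_a$. Hence $ED\le CL+2\sum s_a\le CL$. Symmetrization given the design and Proposition 2(b) give $EN^+\le CE(\sum\varepsilon_j^2)^{1/2}\le CL$.

Fix $x\in a\in\mathcal D_k$ and $l\ge k$. For $h'\in\Delta_l$, the weights $K_j=K((x-X_j)/h')$ are nondecreasing in $h'$. With sums over the regular set $\mathcal A^+\setminus\{i\}$,

$$g^{(i)}_{h'}(x)-\theta_a=\frac{\sum K_j\{r(X_j)-\theta_a\}+\sum K_j\varepsilon_j}{\sum K_j}.$$

Group the cubes by their number $q$ of steps from $a$. By (2.1), (2.4) and regularity, the first sum in the numerator has absolute value and total variation at most

$$C\sum_{q\ge0}(1+q)^{d-1}(1+q)^{-d-2}(D+qL)\le C(D+L).$$

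The second sum equals $\int_0^{C_0}\sum\varepsilon_j1\{K_j>u\}\,du$. For each $u>0$, the indicator describes a ball about $x$ that grows with $h'$. So this sum has absolute value and cubic variation at most $C_0N^+$. The reciprocal of the denominator is monotone and at most $C/(nv_l)$. Consequently

$$nv_l\,[g^{(i)}_\cdot(x)]_{\Delta_l}\le C(D+L+N^+).$$

Taking for $Q$ twice the sum of these bounds proves (3.4). In particular, the assertion about $T(h)$ follows.

Now let $i\in\mathcal A^+$. If $\mathcal A^+\setminus\{i\}$ is regular and its responses are not all equal, let $k_i$ be the value of $k_{T(h)}$ computed from it. Let $a_i\in\mathcal D_{k_i}$ contain $X_i$, and put $\gamma_i=G(e_i^{(i)},\tau^{(i)}_{a_i})$. Otherwise put $\gamma_i=0$. The $\gamma_i$ are exchangeable and $|\mathcal B|\le|\mathcal A^+|$, so

$$E[W_{T(h)};\ \mathcal A\text{ regular}]\le E\sum_{i\in\mathcal A^+}\gamma_i.$$

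Suppose $\gamma_i>0$. The cube of $\mathcal D_J$ containing $X_i$ holds $q\ge2$ points of $\mathcal A^+$, and $e_i^{(i)}=qe_i^+/(q-1)$. Since the mean minimizes a sum of squares, $\tau^+_{a_i}\le\tau^{(i)}_{a_i}+|e_i^{(i)}|$. The other cubes are unaffected by observation $i$. Using $|e_i^+|\le V_k^+$, we obtain

$$\gamma_i\le4(e_i^+)^2/\tau^+_{a_i},\qquad V^+_{k_i}\le T^{(i)}(h)+2|e_i^+|\le3Q.$$

Let $\bar k$ be the largest $l\le J$ with $V_l^+\le3Q$. It does not depend on $i$, and $k_i\le\bar k$. Replacing $a_i$ by the cube of $\mathcal D_{\bar k}$ containing $X_i$ can only decrease $\tau^+$. Therefore

$$\sum_i\gamma_i\le4\sum_{a\in\mathcal D_{\bar k},\ \tau_a^+>0}\ \sum_{i\in\mathcal A^+:X_i\in a}\frac{(e_i^+)^2}{\tau_a^+}=4V^+_{\bar k}\le12Q.\qquad■$$

**Proposition 5.** $E[n\|g_h-r\|+\Gamma(h);\ \mathcal A\text{ regular}]\le CL$.

**Proof.** Adding independent centred terms to a sum cannot decrease its mean absolute value. Hence

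$$E\Big|\sum_{\mathcal A}\zeta_i\Big|\le E\Big|\sum_{i\le n}(\zeta_i-b)\Big|+n|b|\le3E\Big|\sum_{i\le n}\zeta_i\Big|.$$

With (2.2), this bounds the first term.

For the second, condition on a regular $\mathcal A$ whose responses are not all equal. Put $T_0=T(h)$ and $w_T=EW_T$, all expectations now being conditional. For $T\ge T_0$,

$$S_T(h)\le\sum_{j\in\mathcal B}|g_h-r|(X_j)+F_T,\qquad F_T=\sup_{h'\in\mathcal H_T}\Big\{-\sum_{j\in\mathcal B}\varphi^T_{h,h'}(X_j)\varepsilon_j\Big\}.$$

Given $X_j$, the variables $e_j$ and $\varepsilon_j$ differ by a constant. Let $(\tilde e_j,\tilde\varepsilon_j)$ be a conditionally independent copy, and write $\tau_j=\tau_T(X_j)$. Convexity gives

$$EG(\varepsilon_j,\tau_j)\le EG(\varepsilon_j-\tilde\varepsilon_j,\tau_j)=EG(e_j-\tilde e_j,\tau_j)\le4EG(e_j,\tau_j).\tag{3.5}$$

The summands in $F_T$ are centred, so we may symmetrize. Terms with $|\varepsilon_j|>\tau_j$ are bounded by $|\varepsilon_j|$. To the remaining nonzero terms we apply Proposition 2(a). The functions $h'\mapsto\varphi^T_{h,h'}(X_j)$ vanish at $h'=h$, and by (3.1) we may take $\ell_j=T/\tau_j$. From (2.8), (3.5) and Jensen's inequality,

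$$EF_T\le2\{8w_T+30(8Tw_T)^{1/2}\}\le85T+101w_T.$$

Let

$$\eta_1=\sup_{T\ge T_0}(|F_T-EF_T|-T)_+,\qquad\eta_2=\sup_{T\ge T_0}(|W_T-w_T|-T)_+.$$

Apply Proposition 3 with the envelopes $|\varepsilon_j|$ and $|e_j|$. Since $\tau_{T_0}(x)\le T_0$, it gives, together with (3.5), $E\eta_1+E\eta_2\le25w_{T_0}$. For all $T\ge T_0$,

$$F_T\le86T+101(W_T+T+\eta_2)+\eta_1\le200(T+W_T)+\eta_1+101\eta_2.$$

Thus $E\Gamma(h)\le T_0+Cw_{T_0}+\Lambda n\|g_h-r\|$. Integrate over $\mathcal A$ and use Proposition 4. ■

**Proposition 6.** *Outside a negligible event, simultaneously for all $h'$,*

$$n\|g_{h'}-g_h\|\le C\{\Gamma(h)+\Gamma(h')\}.$$

**Proof.** We may assume that $\Omega$ holds and that the responses in $\mathcal A$ are not all equal. Take $T=\max\{T(h),T(h')\}$, so that $T+W_T\le\Gamma(h)+\Gamma(h')$. Regularity of $\mathcal B$ gives $\sum_{\mathcal B}t_T(X_j)\le4\Lambda T$. As $\psi'$ is odd and $y\psi'(y)\ge|y|-1$,

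$$\sum_{j\in\mathcal B}|g_{h'}-g_h|(X_j)\le S_T(h)+S_T(h')+\sum_{j\in\mathcal B}t_T(X_j)\le C\{\Gamma(h)+\Gamma(h')\}.$$

It remains to show that, outside a negligible event, for all $T\ge T(h)$ and $h'\in\mathcal H_T$,

$$n\|g_{h'}-g_h\|\le C\sum_{j\in\mathcal B}|g_{h'}-g_h|(X_j)+CT.\tag{3.6}$$

Condition on $\mathcal A$ only. There are at most $J+1$ distinct sets $\mathcal H_T$, and for each it suffices to treat the least admissible $T$. Write $M=M_T$, so that $M\log^2n\le2T$.

Let $\omega_x$ correspond to $g_\cdot(x)$ on $\mathcal H_T$ as in (2.7), and put $\bar\omega=M^{-3}\int\omega_x\,d\mu(x)\in[0,1]$. The integer part of $n^3\bar\omega$ divides $\mathcal H_T$ into at most $n^3+1$ intervals. For one such interval, let $p(x)\in[0,M]$ be the infimum of $|g_{h'}-g_h|(x)$ over its points $h'$. By (2.7), Jensen's inequality and monotone convergence, each of these points satisfies

$$\int|g_{h'}-g_h|\,d\mu\le\int p\,d\mu+M/n.$$

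Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $Ee^{-p(X)/M}\le\exp\{-\int p\,d\mu/(2M)\}$. Hence

$$P\Big\{\sum_{j\in\mathcal B}p(X_j)<\frac{|\mathcal B|-1}2\int p\,d\mu-M\log^2n\Big\}\le e^{-\log^2n}.$$

As $p\ge0$, the same bound holds given any one observation of $\mathcal B$. The union of these events is therefore negligible, and outside it (3.6) holds. ■

**Theorem 1.** (competing with the best bandwidth) *There are $C$ and $n_0$, depending only on $d$, $K$ and $\Lambda$, such that under (A.1), (A.2) and (A.3) the rule (3.3) satisfies*

$$E\{IAE(\hat h)\}\le C\inf_{h\ge h_n}E\{IAE(h)\}\qquad\text{for all }n\ge n_0.$$

**Proof.** Fix a rational $h\ge h_n$. On $\Omega$, the value $r_n(x;\hat h)$ lies between $g_{\hat h}(x)$ and $g'_{\hat h}(x)$. Apply Proposition 6 to both halves and use (3.3). Outside a negligible event,

$$IAE(\hat h)\le\|g_{\hat h}-r\|+\|g'_{\hat h}-r\|\le\|g_h-r\|+\|g'_h-r\|+\frac Cn\{\Gamma(h)+\Gamma'(h)\}.$$

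Proposition 5 and the last assertion of Proposition 1 now give

$$E\{IAE(\hat h)\}\le CL(h)/n.\tag{3.7}$$

The function $k(h)$ is right continuous and $K$ is continuous almost everywhere. By dominated convergence $L$ is right continuous, so (3.7) holds for all real $h\ge h_n$. Finally, $L(h)/n\le CR(h)$ by (2.3). ■

The rule therefore adapts to smoothness and tails together, with no logarithmic loss.

**Corollary.** *Let $0<s\le1$, $1<p\le2$ and $\gamma=1-1/p$. Consider the distributions satisfying (A.1), (A.2), $E|Y-r(X)|^p\le1$, and*

$$\int_{I\cap(I-u)}|r(x+u)-r(x)|\,dx\le|u|^s\qquad\text{for all }u.$$

*The minimax $L^1$ risk over this class is of order $n^{-s\gamma/(s+d\gamma)}$. The estimate $r_n(\cdot\,;\hat h)$ attains this order for every such $s$ and $p$.*

**Proof.** Take $h$ of order $n^{-\gamma/(s+d\gamma)}$ with $1/h$ an integer. In $L(h)$, write $Y_i-r(x)=\{r(X_i)-r(x)\}+\varepsilon_i$. The first part contributes at most $Cnh^s$. For the second, use the inequality $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centred variables (von Bahr and Esseen, 1965), and then Jensen's inequality in $x$. This gives $Ch^{-d}(nh^d)^{1/p}$. By (3.7), the risk is at most $C\{h^s+(nh^d)^{-\gamma}\}$.

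For the lower bound, let $X$ be uniform, and let $r$ equal either $0$ or $\beta h^s$ on each cube of a partition of side $h$. Given $X$, let $Y$ take the values $0$ and $2\beta nh^{d+s}$, with mean $r(X)$. For a small constant $\beta>0$, all these laws belong to the class. Changing $r$ on one cube changes the law of the sample by at most $1/2$ in total variation. Averaged over the choices of $r$, every estimate therefore has mean error at least $\beta h^{s+d}/4$ on each cube, and so at least $\beta h^s/4$ in total. ■

We now ask when the loss from selection can be made negligible. Call a rule $\tilde h\ge h_n$ *asymptotically optimal* at a distribution if

$$E\Big\{IAE(\tilde h)-\inf_{h\ge h_n}IAE(h)\Big\}=o\Big(\inf_{h\ge h_n}R(h)\Big).\tag{3.8}$$

**Theorem 2.** (the moment threshold) *Let $d=1$, assume (A.1) and (A.3), and let $K$ have compact support. Consider the models $Y=r(X)+Z$, where $r$ is nonconstant with a Hölder continuous second derivative on $I$, and $Z$ is nondegenerate, centred and independent of $X$.*

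*(a) There is a rule that is asymptotically optimal at every such model with $E|Z|^{5/3}<\infty$.*

*(b) Every rule fails to be asymptotically optimal at some such model with $X$ uniform, $r(x)=x^2+\text{constant}$, and $E|Z|^p<\infty$ for all $0<p<5/3$.*

**Proof.** In this proof, constants may depend on the model. If a cube $a$ contains $q$ design points, then $(\sum_{X_i\in a}Z_i^2)^{1/2}$ has conditional mean at least $q^{1/2}E|Z|$. So (2.3), (2.5) and (2.6) give, with $v=v_{k(h)}$,

$$R(h)\ge c\{v^2+(nv)^{-1/2}\}\ge cn^{-2/5}.\tag{3.9}$$

(a) It suffices to find an estimate $\tilde r$ with $E\|\tilde r-r\|=o(n^{-2/5})$. Indeed, if $\tilde h$ minimizes $\|r_n(\cdot\,;h)-\tilde r\|$ to within $1/n$, the left side of (3.8) is at most $2E\|\tilde r-r\|+1/n$.

Let $t=1/\log n$ and

$$\chi(x)=E(e^{itY}\mid X=x)=e^{itr(x)}Ee^{itZ}.$$

Then $\chi\to1$ uniformly, and $\chi''$ satisfies a Hölder condition of some order $\alpha\in(0,1]$ uniformly in $n$. Divide $I$ into $\lceil n^{1/5}/\log^4n\rceil$ equal intervals. On each, fit a quadratic by least squares to the bounded responses $e^{itY_j}$, $j\in\mathcal A$. Call the result $\hat\chi$.

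By (A.1) and Bernstein's inequality, the rescaled Gram matrices have eigenvalues bounded above and away from zero, except on an event of probability $O(n^{-10})$. Off that event, uniformly in $x$, the conditional bias is $O(n^{-(2+\alpha)/5}\log^{12}n)$ and the conditional standard deviation is $O(n^{-2/5}/\log^2n)$.

Let $\rho$ be a bounded real Lipschitz function on the complex plane that equals $\arg z$ for $|z-1|\le1/2$. With $\hat q=\rho(\hat\chi)/t$ and $c_n=t^{-1}\arg Ee^{itZ}$, we obtain

$$E\|\hat q-r-c_n\|=O(n^{-2/5}/\log n).$$

Let $\tilde r$ be $\hat q$ plus the average of $Y_j-\hat q(X_j)$ over $\mathcal B$. Then $E\|\tilde r-r\|\le o(n^{-2/5})+E|\bar Z|$, where $\bar Z$ is the average error in $\mathcal B$. Pyke and Root (1968) proved that $E|Z_1+\dots+Z_m|^p=o(m)$ for centred i.i.d. variables with a finite moment of order $p\in[1,2)$. With $p=5/3$, this gives $E|\bar Z|=o(n^{-2/5})$.

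(b) Suppose that $\tilde h$ is asymptotically optimal at every model described in (b). First let $Z$ be bounded, with variance $\sigma^2$. For fixed $M\ge0$, put

$$\ell_M(h)=n^{2/5}\|r_n(\cdot\,;h)-r+Mn^{-2/5}\|.$$

We claim that

$$E\sup_{h\ge h_n}|\ell_M(h)-E\ell_M(h)|\to0.\tag{3.10}$$

Replace the denominator in (1.1) by its maximum with $nv_{k(h)}/(8\Lambda)$. This changes nothing on $\Omega$, and both versions of the estimate are bounded. Changing one observation now moves the estimate by $O(1/n)$ in $L^1$. Changing $h$ to $h'>h$ with $k(h')=k(h)$ moves it by at most $Cv_{k(h)}^{-1}\int_{-1}^1\{K(u/h')-K(u/h)\}du$. So a fixed grid of $O(n\log n)$ bandwidths approximates all the estimates to within $1/n$. The bounded difference inequality and a union bound make (3.10) of order $n^{2/5}(\log n/n)^{1/2}$.

Next, locally uniformly in $c>0$,

$$E\ell_M(cn^{-1/5})\to H_M(c):=E\big|\kappa_1c^2+M+\sigma\kappa_2c^{-1/2}\xi\big|+\kappa_3c^2,\tag{3.11}$$

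where $\xi$ is standard normal and

$$\kappa_1=\frac{\int u^2K}{\int K},\qquad\kappa_2=\frac{(\int K^2)^{1/2}}{\int K},\qquad\kappa_3=2\int_0^\infty\frac{\int_y^\infty uK(u)\,du}{\int_{-\infty}^yK(u)\,du}\,dy>0.$$

To see this, let $n^{1/5}h\to c$. The bias given the design differs in mean by $O(h/\sqrt{nh})$ from

$$\int_IK((x-y)/h)(y^2-x^2)\,dy\Big/\int_IK((x-y)/h)\,dy.$$

This ratio equals $\kappa_1h^2$ except within $O(h)$ of the endpoints. Those zones contribute $\kappa_3h^2+o(h^2)$ to the integral. At each interior point, $\sqrt{nh}$ times the noise term is asymptotically normal with variance $\sigma^2\kappa_2^2$, and its second moment is bounded uniformly in $x$. This proves (3.11).

The map $(A,B)\mapsto E|A+B\xi|$ is convex, and nondecreasing in each of $A,B\ge0$. Hence $H_M$ is strictly convex in $\log c$, and it tends to infinity at both ends. In particular, $H_0$ has a unique minimizer $c_0$, as in Jhun's theorem.

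As $M\to\infty$, $H_M'(c_0)\to2(\kappa_1+\kappa_3)c_0>0$. So, when $\sigma=1$, there is $M_1>0$ with

$$\delta:=H_{M_1}(c_0)-\min H_{M_1}>0.$$

For general $\sigma$, scaling $c$ by $\sigma^{2/5}$ and $M$ by $\sigma^{4/5}$ multiplies $H$ by $\sigma^{4/5}$.

By (3.8) and (3.10), $n^{2/5}\{R(\tilde h)-\inf R\}\to0$ in probability. Then (3.9) and (3.11) force $n^{1/5}\tilde h\to c_0$ in probability. With $M=M_1\sigma^{4/5}$, it follows that for all large $n$

$$E\{\ell_M(\tilde h)-\inf_h\ell_M(h)\}\ge\delta\sigma^{4/5}/2,\qquad\inf_hR(h)\le C_1Mn^{-2/5},\tag{3.12}$$

where $\delta$, $M_1$ and $C_1$ depend only on $K$.

We now add rare shifts. Put $\eta=\min\{1/2,\delta/(16M_1)\}$, and let $Y^{(0)}$ be $X^2$ plus an independent random sign. Suppose that $Y^{(k-1)}$ has been defined, with a bounded error of variance $\sigma_k^2$. For an integer $n_k$, put $\lambda_k=M_1\sigma_k^{4/5}n_k^{-2/5}$. Let $B_k$ be an independent variable equal to $-2n_k\lambda_k$ with probability $1/(2n_k)$, and to zero otherwise. Put $Y^{(k)}=Y^{(k-1)}+B_k$.

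The $L^p$ norm of $B_k$ is $\lambda_k(2n_k)^{1-1/p}$, which tends to zero as $n_k\to\infty$ if $p<5/3$. We can therefore choose $n_k$ so large that:

- (3.12) holds for $Y^{(k-1)}$ at $n=n_k$;
- the $L^p$ norm of $B_k$ is at most $2^{-k}$ for $p=5/3-1/(2k)$;
- $n_k\ge3n_{k-1}$ and $\lambda_k\le\eta\lambda_{k-1}$ if $k\ge2$.

Then $Y=Y^{(0)}+\sum_kB_k$ is a model of the kind described in (b), with $r(x)=x^2-\sum_k\lambda_k$.

Take $n=n_k$. With probability at least $1/4$, independently of the sample from $(X,Y^{(k-1)})$, all copies of $B_j$ with $j\ge k$ vanish. The two samples then coincide. The true regression function is that of $Y^{(k-1)}$ minus $\lambda_k$, up to a constant of size at most $2\eta\lambda_k$. By (3.12), the left side of (3.8) is at least

$$\frac14\Big(\frac\delta{2M_1}-4\eta\Big)\lambda_k\ge\frac{\delta\lambda_k}{16M_1}.$$

On the other hand, (1.1) is an average with weights depending only on the design. Hence

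$$\inf_hR(h)\le C_1\lambda_k+2\sum_{j\ge k}\lambda_j\le(C_1+4)\lambda_k.$$

So (3.8) fails along the sequence $n_k$, a contradiction. ■

**Remark 1.** By (A.1), Theorem 1 also holds for the weighted loss $\int|r_n-r|f\,dx$, with the same rule and with $C$ multiplied by $\Lambda^2$.

**Remark 2.** The exponent $5/3$ has a simple meaning. Under a moment of order $p$, values too rare to appear reliably in the sample can move the mean by nearly $n^{1/p-1}$. This reaches the smoothing error $n^{-2/5}$ at $p=5/3$. Such a shift changes the best bandwidth for absolute error. It also enters the risk of every bandwidth, which is why Theorem 1 survives.

**Remark 3.** The number 200 in (3.2) and the constant in Theorem 1 have not been optimized, and no claim is made about computing the rule efficiently. Bandwidths below $h_n$ and design densities that approach zero are not covered.
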